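\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Far Apart Must Two Bases Be?\\
\Large The exact robustness of conditional-fidelity tests\\ for nearly all quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
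One way to certify an $n$-qubit state is to measure all but $k$ fixed qubits along one of two axes, and to compare what is left with the matching conditional state of the target. Coladangelo, Li, Slote, and Wu showed that, with the $Z$ and $X$ axes and $k$ slightly above $\log n$, this test has robustness about $1/2$ for nearly all targets.

We find the exact large-$n$ robustness for Haar-random targets, for every fixed $k$ and every fixed angle $\theta\in(0,\pi/2]$ between the axes. It has a phase transition. With $d=2^k$, it equals $\frac12-\frac{\sqrt{d-1}}{d}$ whenever $\cos\theta\le1/\sqrt{d-1}$, and it is given by a second explicit formula at smaller angles. Two held-out qubits therefore give constant robustness, and for them any angle from $54.8^\circ$ to $90^\circ$ is as good as a right angle. With one held-out qubit the robustness is exponentially small.

The formula is a case of a general one, which covers Haar-random subspaces of fixed dimension and any fixed number of bases with exponentially small overlaps whose squared-overlap matrix has a spectral gap. In this setting the test is robust exactly when it imposes more linear constraints than there are dimensions.
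\end{abstract}

\tableofcontents

\section{Introduction}
In \emph{state certification} we hold a classical description of a target $\ket\psi$ and copies of a lab state $\rho$, and must decide whether the fidelity $\braket{\psi|\rho|\psi}$ is close to one. Huang, Preskill, and Soleimanifar~\cite{HPS25} showed that for nearly all targets this can be done by measuring most of the qubits one at a time and checking the conditional state of the rest. Gupta, He, and O'Donnell~\cite{GHO26} gave an adaptive test that covers every target.

The \emph{robustness} of such a test is the largest $\nu$ for which every lab state satisfies
\[
\Pr[\mathsf{reject}]\ \ge\ \nu\,\big(1-\braket{\psi|\rho|\psi}\big).
\]
For the two tests above it decays with $n$. Coladangelo, Li, Slote, and Wu~\cite{CLSW26} removed the decay by using a second basis. They measure all but $k=(1+\gamma)\log n$ fixed qubits, for a constant $\gamma>0$, either all along $Z$ or all along $X$. For nearly all targets they obtain $\nu\ge\frac12-o(1)$, which they interpret as an uncertainty principle for conditional fidelities. Constant robustness has since been proved with a single held-out qubit, provided that one randomizes its position~\cite{CLS26} or draws the basis from all $3^{n-1}$ Pauli bases~\cite{DLH26}.

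\paragraph{The role of complementarity.}
The familiar uncertainty principles are strongest for mutually unbiased bases, and they weaken as soon as one basis is tilted toward the other. Here a tilt is a drastic change. If the two axes meet at any fixed angle below $90^\circ$, some overlaps between the two product bases are exponentially larger than in the unbiased case. We ask how the test responds.
\begin{center}
\emph{How does the robustness depend on the angle between the two bases,\\ and on the number of qubits held out?}
\end{center}

\subsection{Main results}
We answer this question exactly in the limit of many qubits. The \emph{two-axis test} picks one of two Bloch-sphere axes at random, measures the first $n-k$ qubits along it, and projects the last $k$ qubits onto the conditional target state.

\begin{theorem}[Exact robustness with two axes]\label{thm:two}
Fix $k\ge1$, an angle $\theta\in(0,\pi/2]$ between the axes, and $\epsilon>0$. Let $d=2^k$. For large $n$ and all but an $\exp(-2^{n^{1/3}})$ Haar fraction of $n$-qubit targets, the robustness of the two-axis test is within $\epsilon$ of
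\[
\nu(k,\theta)=\begin{cases}
\dfrac12-\dfrac{\sqrt{d-1}}{d}&\text{if }\cos\theta\le\dfrac1{\sqrt{d-1}},\\[1.1em]
\dfrac12-\dfrac{(d-1)\cos\theta+\sec\theta}{2d}&\text{otherwise.}
\end{cases}
\]
\end{theorem}

Equivalently, the two average conditional infidelities add up to at least $2\nu(k,\theta)-o(1)$ times the global infidelity, and this constant is optimal. We point out two consequences.
\begin{enumerate}
\item \emph{The bases need not be unbiased.} The limit is constant on a whole interval of angles. For $k=2$ the interval begins at the magic angle $\arccos(1/\sqrt3)\approx54.74^\circ$.
\item \emph{Two fixed qubits are enough.} We have $\nu(2,\theta)>0$ at every angle, and $\nu(2,\pi/2)=\frac12-\frac{\sqrt3}4$.
\end{enumerate}
Holding out another qubit only makes the test stricter. So the constant $\frac12$ of~\cite{CLSW26} does not require logarithmically many qubits.

\begin{cor}[Slowly growing $k$]\label{cor:growing}
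Fix $\theta$ and $\epsilon$ as above, and let $k=k(n)<n$ tend to infinity at any rate. For large $n$ and all but an $\exp(-2^{n^{1/3}})$ fraction of targets, the robustness is at least $\frac{1-\cos\theta}{2}-\epsilon$.
\end{cor}

For $k=1$ the limit is zero. Simulations in~\cite{CLSW26} suggested that the $Z/X$ test with one fixed qubit is not robust. Our second result shows that it fails by an exponential margin.

\begin{theorem}[One fixed qubit is not enough]\label{thm:one}
There is an absolute constant $C$ such that, for $k=1$, any two axes, any $n\ge2$, and a Haar-random target, the robustness satisfies $\Pr[\nu\ge s]\le C\,2^{-n/4}/s$ for all $s>0$.
\end{theorem}

\subsection{The general test}\label{sec:general}
Let $\cB_1,\dots,\cB_m$ be orthonormal bases of the first $n-k$ qubits; they may be entangled. Let the target be a subspace of dimension $R<d$ with projector $\Psi$, and take $\tr(\Psi\rho)$ as the fidelity. The test is as follows.
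\begin{enumerate}
\item Choose $a\in[m]$ uniformly and measure the first $n-k$ qubits in $\cB_a$, obtaining a basis vector $\ket i$.
\item Project the last $k$ qubits onto the image of the target under $\bra i\otimes I$. Accept if the projection succeeds.
\end{enumerate}
The bases enter the answer through two Hermitian matrices indexed by all the basis vectors. For $i$ and $j$ in different bases, put
\[
M^+_{ij}=|\!\braket{i|j}\!|^2,\qquad M^-_{ij}=\braket{i|j}^2,
\]
and set the other entries to zero. Write $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. The constant vector gives $\lambda_1(M^+)=m-1$. For $m=2$, the number $\lambda_2(M^+)$ is the classical maximal correlation between a random vector of one basis and the outcome of measuring it in the other.

\begin{theorem}[Exact robustness with incoherent bases]\label{thm:general}
Fix $m\ge2$, $k\ge1$, $1\le R<d=2^k$, and $c_0,\epsilon>0$, and let $p=R/d$. Suppose that $|\!\braket{i|j}\!|\le e^{-c_0n}$ for vectors in different bases, and that $\lambda_2(M^+)\le m-1-c_0$. Define
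\[
\kappa_c=\sqrt{\frac{(m-1)p}{1-p}},\qquad
\kappa_n=\max\Big\{\kappa_c,\ \lambda_2(M^+),\ \frac{\lambda_1(M^-)}{d+1}\Big\}.
\]
The following hold for large $n$ and a Haar-random $R$-dimensional target.
\begin{itemize}
\item If $p\le1-1/m$, then except with probability $\exp(-2^{n^{1/3}})$ the robustness is within $\epsilon$ of
\begin{equation}\label{eq:formula}
\frac{m-1-\kappa_n}{m}\Big(1-p-\frac{p}{\kappa_n}\Big).
\end{equation}
\item If $p>1-1/m$, the robustness is almost surely zero.
\end{itemize}
\end{theorem}

Each basis imposes $(1-p)2^n$ linear constraints on a state that passes with certainty. The value \eqref{eq:formula} is bounded away from zero exactly when $m(1-p)>1$, so counting constraints gives the true threshold. For product bases the parameter is explicit.

\begin{cor}[Any number of axes]\label{cor:axes}
Let $\cB_a$ measure every qubit along the unit vector $\vec n_a\in\mathbb R^3$, where $\vec n_1,\dots,\vec n_m$ are fixed and span distinct lines. Then the conclusion of Theorem~\ref{thm:general} holds with $\kappa_n$ replaced by $\max\{\kappa_c,\ \|\sum_a\vec n_a\vec n_a^{\,T}\|-1\}$.
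\end{cor}

For example, take a pure target and one fixed qubit. The axes $X,Y,Z$ give limiting robustness $\frac12-\frac{\sqrt2}3$, and so do three coplanar axes $60^\circ$ apart. Appendix~\ref{sec:axes} derives Theorem~\ref{thm:two} and both corollaries from Theorem~\ref{thm:general}.

\subsection{Proof ideas}
The test is an average of $m$ projectors, and its robustness is the spectral gap of that average. Two kinds of lab state compete to fool it. The first kind would exist even if the projectors were in independent random positions. These states form the edge of a continuous spectrum, which does not depend on the bases and accounts for $\kappa_c$. The second kind starts from the target and multiplies its amplitudes by a function of the outcome in one basis, as the error $Z_1\ket\psi$ does. Correlation between the bases helps such a state survive the other measurements. It produces an eigenvalue beyond the edge only when the correlation exceeds $\kappa_c$, which explains the flat part of Theorem~\ref{thm:two}.

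The work lies in excluding every other eigenvalue. The projectors are functions of one random target and share it as an eigenvector, so they are far from independent. Moreover, a single bad eigenvector among $2^n$ would change the answer. We proceed in two steps.

\paragraph{Coarse information.} An induction on alternating products determines the entries of the resolvent to accuracy $e^{-c\sqrt n}$. This is much too coarse to count individual eigenvalues. It does show that eigenvectors beyond the edge are spread out in every basis.

\paragraph{Resampling one outcome.} We then redraw the conditional state attached to a single outcome. After a normalization, the matching block of an eigenvector turns out to depend on the new sample in an affine way. The slopes solve a linear equation governed by $M^\pm$, and beyond the predicted eigenvalue this equation forces them to vanish. It follows that the expected number of eigenvalues in a short window is a tiny fraction of the number in a window twice as long. Iterating leaves none.

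\subsection{Discussion and future work}
Our limits are taken with $m,k,R$ fixed, and we give no rate of convergence. The results concern Haar-typical targets and say nothing about a particular structured state. It would be interesting to obtain the same formula for phase states or shallow random circuits.

The exact constant for a randomly placed held-out qubit~\cite{CLS26} remains open, since that test combines a growing number of strongly overlapping measurements. We also do not expect the exponent in Theorem~\ref{thm:one} to be sharp.

\subsection{Access model}
For a pure target, one run needs the $2^k$ amplitudes of $(\bra i\otimes I)\ket\psi$. For the $Z$ and $X$ axes these come from the oracle of~\cite{CLSW26}; other axes need the analogous oracle. As in~\cite{HPS25}, the final projection can be replaced by random Pauli measurements and a classical-shadow estimator~\cite{HKP20}, which is unbiased and bounded for fixed $k$. With product bases this gives a nonadaptive single-qubit protocol. For any constant $c$ below the limiting robustness, Hoeffding's inequality then separates fidelity at least $1-c\epsilon$ from fidelity at most $1-\epsilon$ using $O(\epsilon^{-2}\log(1/\delta))$ copies, with error probability $\delta$.

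\subsection{Additional related work}
The use of a spectral gap to measure the quality of a verification test goes back at least to~\cite{PLM18}. The proof in~\cite{CLSW26} uses decoupling and matrix concentration, and it loses a factor of order $n$ that must be absorbed by $2^k$. The constant in~\cite{CLS26} is implicit. Cao and Bai~\cite{CB26} determine the optimal copy complexity for typical targets when arbitrary product measurements are allowed, and find that constantly many copies suffice exactly for tolerance ratios $c<2/3$. We compute instead the performance of given bases. With three orthogonal axes, \eqref{eq:formula} tends to the same $2/3$ as $k$ grows.

The edge corresponding to $\kappa_c$ is that of a sum of free projectors~\cite{Wac80,VDN92}, and independent Haar-rotated projectors attain it~\cite{CM14}. Limiting spectral distributions are known for independent diagonal matrices conjugated by Hadamard-like matrices~\cite{AF14,Kun23}. Alternating products built from the Hadamard transform of a Gaussian signal appear in~\cite{DB22}. Our transition is of the type found in~\cite{BBP05}, and it resembles the Kesten--Stigum threshold for non-backtracking spectra~\cite{BLM18}. We borrow the expansion in centered resolvents from free probability~\cite{Haa97}, and the resampling step is a form of the cavity method~\cite{MPV87}.

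\section{The exact robustness with incoherent bases}
\subsection{The acceptance operator}
Let $N=2^{n-k}$. We call the $mN$ basis vectors \emph{sites}, and write $i\sim j$ when $i$ and $j$ lie in different bases. Put $\Gamma_{ij}=\braket{i|j}$ and $\mu=\max_{i\sim j}|\Gamma_{ij}|$, so that $N^{-1/2}\le\mu\le e^{-c_0n}$. Let $e_i$ be the isometry $v\mapsto\ket i\otimes v$ on $\C^d$, and write $B_{ij}=e_i^*Be_j$ for the blocks of an operator $B$. We use $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. For a random matrix, $\|\cdot\|_{L^r}$ is the $L^r$ norm of its operator norm.

Realize the target as the column space of an $Nd\times R$ matrix $g$ with i.i.d.\ $\mathcal{CN}(0,1)$ entries. The blocks $g_i=e_i^*g$ lie in $\cV=\C^{d\times R}$, and within one basis they are i.i.d.\ standard Gaussians. Throughout, $\xi$ is a standard Gaussian in $\cV$ independent of $g$. If $\Pi(v)$ is the projector onto the column space of $v$, the test accepts with probability $\tr(A\rho)$, where
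\[
A=\frac1m\sum_aP_a,\qquad P_a=\sum_{i\in\cB_a}e_i\,\Pi(g_i)\,e_i^*.
\]
Since $0\preceq A\preceq I$ and $Ag=g$, the robustness is $1-\lambda_{R+1}(A)$. Define
\[
\Lambda(t)=1+(m-2)p+(1-p)t+\frac{(m-1)p}{t},\qquad\beta=e^{n^{1/3}}.
\]
The function $\Lambda$ increases on $[\kappa_c,\infty)$, and $\Lambda(m-1)=m$. We will prove the following.

\begin{theorem}\label{thm:eig}
Under the hypotheses of Theorem~\ref{thm:general}, suppose that $p\le1-1/m$ and $\kappa_n\to\kappa$. For every small $\epsilon>0$ and all large $n$, with probability at least $1-3e^{-\beta}$,
\[
|\lambda_{R+1}(mA)-\Lambda(\kappa)|\le4\epsilon.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general} from Theorem~\ref{thm:eig}]
Expression \eqref{eq:formula} equals $1-\Lambda(\kappa_n)/m$. The sequence $\kappa_n$ is bounded, so the first claim follows by passing to convergent subsequences. If $p>1-1/m$, the ranges of the $P_a$ almost surely meet in dimension at least $(1-m(1-p))2^n$, which exceeds $R$ for large $n$.
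\end{proof}

The remainder of this section proves Theorem~\ref{thm:eig}. Fix $\epsilon\le1/10$ and write
\[
\Lambda_c=\Lambda(\kappa_c)\in[1,m],\qquad\Lambda_*=\Lambda(\kappa),\qquad z_s=\Lambda_c+s\epsilon\quad(s=1,2,3),\qquad J=[z_3,m+2].
\]
Constants $c,C>0$ may depend on all fixed parameters, but not on $n$. A quantity is \emph{negligible} if it is $O(e^{-c\sqrt n})$. This property survives multiplication by any fixed power of $\beta$. An event is \emph{overwhelmingly likely} if it fails with probability $O(e^{-c\beta^2})$.

\subsection{Smoothing the projectors}
The map $\Pi$ is singular at matrices of deficient rank, so we bound it by smooth maps. Let $\chi:\cV\to[0,1]$ be smooth, depend only on singular values, and have compact support inside the matrices of full rank. Choose it so that $\Pr[\chi(\xi)\ne1]\le\tau$. The constant $\tau$ will be small in terms of $\epsilon$ and independent of $n$. Put
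\[
F^-=\chi\Pi,\qquad F^+=\chi\Pi+(1-\chi)I,\qquad S^\pm=\sum_ie_iF^\pm(g_i)e_i^*.
\]
Then
\begin{equation}\label{eq:sandwich}
0\preceq S^-\preceq mA\preceq S^+\preceq mI,\qquad S^+g=mg.
\end{equation}
We write $F$ and $S$ when either sign is allowed. The map $F$ has bounded derivatives, and $F(UvU')=UF(v)U^*$ for unitaries $U,U'$. In particular $F$ is even, and
\[
\E(\omega-F(\xi))^{-1}=\gamma(\omega)I\qquad(\omega\in\C\setminus[0,1]).
\]
Here $\gamma$ is the Cauchy transform of a probability measure on $[0,1]$, so it has no zeros. We want to choose $\omega=\omega(z)$ with
\begin{equation}\label{eq:sub}
z=m\omega-\frac{m-1}{\gamma(\omega)}.
\end{equation}
Without smoothing we would have $\gamma=\frac p{\omega-1}+\frac{1-p}\omega$, and the substitution $\omega=(1-p)(1+t)$ would turn \eqref{eq:sub} into $z=\Lambda(t)$. The function $\Lambda$ maps $\{|t|>\kappa_c\}$ conformally onto the complement of the interval with endpoints
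\[
\Lambda(\pm\kappa_c)=\big(\sqrt{1-p}\pm\sqrt{(m-1)p}\big)^2.
\]
Let $t(z)$ be the inverse map, and put $\omega_0(z)=(1-p)(1+t(z))$.

\begin{lem}\label{lem:sub}
For small $\tau$, equation \eqref{eq:sub} has an analytic solution $\omega(z)$ on a neighborhood of $\{|z|\ge z_1\}$. It is real for real $z$, stays at distance at least $c|z|$ from $[0,1]$, and converges uniformly to $\omega_0$ as $\tau\to0$.
\end{lem}
\begin{proof}
We have $\omega_0\in[0,1]$ exactly when $t\in[-1,\frac p{1-p}]$. Since $\frac p{1-p}\le\kappa_c$, this requires $-1\le t<-\kappa_c$, and then $0=\Lambda(-1)\le z\le\Lambda_c$. Also $\omega_0(z)=z+O(1)$. Hence $\omega_0$ stays at distance $c|z|$ from $[0,1]$ on $\{|z|\ge\Lambda_c+\epsilon/3\}$.

Let $Z(\omega)$ be the right side of \eqref{eq:sub}. On this region $Z(\omega_0(z))-z$ is bounded and analytic. As $\tau\to0$ it tends to zero on the boundary circle, and therefore uniformly. By Rouch\'e's theorem, for $|z|>\Lambda_c+2\epsilon/3$ the equation $Z(\omega_0(z'))=z$ has exactly one root within $\epsilon/3$ of $z$. This root is analytic in $z$, is real when $z$ is real, and tends to $z$ uniformly. Take $\omega(z)=\omega_0(z')$.
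\end{proof}

From now on $\omega=\omega(z)$ and $\gamma=\gamma(\omega(z))$. Define
\[
T(v)=\gamma^{-1}(\omega-F(v))^{-1},\qquad D(v)=T(v)-I,\qquad T_i=T(g_i).
\]
The map $D$ is even and $\E D(\xi)=0$. The quantities $\gamma$ and $D$, and the first two derivatives of $D$ in $v$, are $O(1/|z|)$. For $z\in J$ we have $\gamma>0$, and $T$ is positive definite with bounded inverse.

\subsection{Alternating products}
A \emph{letter of type $a$} is an operator $\sum_{i\in\cB_a}e_i\phi(g_i)e_i^*$, where $\phi:\cV\to\C^{d\times d}$ is smooth and even, $\E\phi(\xi)=0$, and $\phi$ and its first two derivatives have norm at most one. A \emph{word} is a product of letters in which neighbors have different types. A triple $(a,w,b)$ is \emph{reduced} if $w$ is a nonempty word whose first letter is not of type $a$ and whose last letter is not of type $b$.

For a scalar matrix $U$ indexed by $\cB_a\times\cB_b$, let $B\circ U$ be the block matrix $[U_{ij}B_{ij}]$. Cauchy--Schwarz gives $|\sum U_{ij}x_i^*B_{ij}y_j|^2\le\sum|x_i^*B_{ij}|^2\sum|U_{ij}|^2|y_j|^2$, and so
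\begin{equation}\label{eq:schur}
\|B\circ U\|\le\|U\|\max_i\|e_i^*B\|.
\end{equation}

We use three Gaussian facts.
\begin{itemize}
\item[(G1)] \cite[Theorem 2.2]{Pis86} If $f$ is a Lipschitz map into a finite-dimensional normed space and $\tilde g$ is an independent copy of $g$, then $\|f(g)-\E f(g)\|_{L^r}\le\frac\pi2\|df(g)[\tilde g]\|_{L^r}$ for $r\ge1$.
\item[(G2)] \cite[Theorem 1.5]{Tro12} For fixed $d_1\times d_2$ matrices $B_s$ and independent standard real Gaussians $\zeta_s$, we have $\Pr[\|\sum\zeta_sB_s\|\ge x]\le(d_1+d_2)e^{-x^2/2\sigma^2}$, where $\sigma^2=\max\{\|\sum B_sB_s^*\|,\|\sum B_s^*B_s\|\}$. In dimension $2^n$, the $L^r$ norm is therefore at most $C\sqrt r\,\sigma$ for $r\ge n$.
\item[(G3)] If $\phi$ is as in the definition of a letter and $f$ is smooth with bounded derivatives, then $|\E\phi(\xi)f(\xi)|\le C\E|\nabla^2f(\xi)|$.
\end{itemize}
To check (G3), consider $s\mapsto\E\phi(s\xi+\sqrt{1-s^2}\,\xi')f(\xi)$, where $\xi'$ is an independent copy of $\xi$. By Gaussian integration by parts, its $j$th derivative is a constant times the expected pairing of $\nabla^j\phi$ with $\nabla^jf$. The function and its first derivative vanish at $s=0$, because $\E\phi=0$ and $\nabla\phi$ is odd. Taylor's formula at $s=1$ gives the bound.

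\begin{lem}\label{lem:words}
There is a constant $C_1$ such that, for $r\ge n$, every reduced triple $(a,w,b)$ with $w$ of length $\ell$, and every deterministic $U$ with $\|U\|\le1$,
\[
\|w\circ U\|_{L^r}\le(C_1\sqrt r)^\ell\mu.
\]
\end{lem}
\begin{proof}
Put $K=C_1\sqrt r\ge2$ and induct on $\ell$. The constants $C$ below do not depend on $C_1$ or $\ell$. Take $U$ to be a matrix unit and use $N^{2/r}\le4$. The statement for a reduced triple $(a',w',b')$ of length $\ell'$ then implies
\begin{equation}\label{eq:max}
\Big\|\max_{i\in\cB_{a'},\,j\in\cB_{b'}}\|w'_{ij}\|\Big\|_{L^r}\le4K^{\ell'}\mu.
\end{equation}
This bound also holds for the empty word when $a'\ne b'$.

Write $w=w_1\cdots w_\ell$, where the letter $w_s$ has type $a_s$ and function $\phi_s$. Let $w_{<s}$ and $w_{>s}$ be the products before and after it. Let $\alpha$ index the $2dR$ real coordinates of $\cV$.

\emph{The fluctuation.} The derivative of $w\circ U$ in direction $\tilde g$ is
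\[
\sum_{s=1}^\ell\ \sum_{l\in\cB_{a_s}}\sum_\alpha\tilde g_{l\alpha}\,B_{l\alpha}(U\otimes I)B'_l,
\]
where $B_{l\alpha}=\diag_i\big((w_{<s})_{il}\,\partial_\alpha\phi_s(g_l)\big)$ and $B'_l=\diag_j\big((w_{>s})_{lj}\big)$. For fixed $s$ and $g$ this is a Gaussian series. Words are contractions, so $\sum B_{l\alpha}B_{l\alpha}^*\preceq CI$ and $\sum B_l'^*B'_l\preceq I$. Its parameter in (G2) therefore satisfies
\[
\sigma\le C\max_{l,j}\|(w_{>s})_{lj}\|+C\max_{i,l}\|(w_{<s})_{il}\|.
\]
Both maxima are covered by \eqref{eq:max}. By (G1) and (G2),
\[
\|w\circ U-\E w\circ U\|_{L^r}\le C\sqrt r\sum_s(K^{\ell-s}+K^{s-1})\mu\le C\sqrt r\,K^{\ell-1}\mu.
\]

\emph{The mean.} If $\ell=1$ then $\E w=0$. Otherwise fix a unit vector $y$. For each $l\in\cB_{a_1}$ apply (G3) to $g_l$, conditioning on the other blocks of that basis. This gives
\[
|\E wy|^2\le C\sum_{\alpha,\alpha'}\E\sum_{l\in\cB_{a_1}}\big|e_l^*\,\partial_{l\alpha}\partial_{l\alpha'}(w_2\cdots w_\ell)\,y\big|^2,
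\]
where $\partial_{l\alpha}$ differentiates in a coordinate of $g_l$. The block of $\partial_{l\alpha}w_s$ at site $j$ has norm at most $|\Gamma_{jl}|$. That of a second derivative has norm at most $|\Gamma_{jl}|^2$. Hence
\[
\sum_l|(\partial_{l\alpha}w_s)y'|^2\le|y'|^2\ \text{ for every }y',\qquad
\|e_l^*w_2\cdots w_{s-1}\,\partial_{l\alpha}w_s\|\le\epsilon_s,
\]
where $\epsilon_s=\mu$ if $a_s\ne a_1$, and $\epsilon_s=\max_l\|(w_2\cdots w_{s-1})_{ll}\|$ if $a_s=a_1$. In the second case $(a_1,w_2\cdots w_{s-1},a_1)$ is reduced. So $\|\epsilon_s\|_{L^2}\le4K^{s-2}\mu$ in both cases.

Consider the term in which the derivatives fall on letters $s<s'$. Use the second bound at $s$ and the first at $s'$. The $\ell^2$ norm of this term over $l$ is then at most $\epsilon_s$. The same is true for $s=s'$, by the bound on the blocks of a second derivative. Thus
\[
\|\E w\|\le C\sum_{s=2}^\ell(\ell-s+1)K^{s-2}\mu\le CK^{\ell-1}\mu.
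\]
By \eqref{eq:schur}, the two parts give $\|w\circ U\|_{L^r}\le C\sqrt r\,K^{\ell-1}\mu$. This closes the induction once $C_1\ge C$.
\end{proof}

\subsection{The entries of the resolvent}
Let $O$ be the spectral projector of $S$ on $(z_2,\infty)$. For $z\in J$, let $G$ equal $(z-S)^{-1}$ on the range of $I-O$ and zero on the range of $O$. Then $\|G\|\le1/\epsilon$ always.

\begin{prop}\label{prop:local}
There is $\eta=e^{-c\sqrt n}$ such that the following event is overwhelmingly likely. For all $z\in J$, all sites $i$, and all $a\ne b$:
\begin{itemize}
\item[(a)] $\|e_i^*O\|\le\eta$;
\item[(b)] $\|G_{ii}-\gamma T_i\|\le\eta$;
\item[(c)] $\big\|\big[U_{ij}(G_{ij}-\gamma\Gamma_{ij}T_iT_j)\big]_{i\in\cB_a,j\in\cB_b}\big\|\le\eta$, both for $U_{ij}=\Gamma_{ij}$ and for $U_{ij}=\overline{\Gamma_{ij}}$.
\end{itemize}
\end{prop}
\begin{proof}
Let $D_a=\sum_{i\in\cB_a}e_iD(g_i)e_i^*$. Fix a constant $r_0>m+2$ so large that $3mD_a$ is a letter when $|z|=r_0$. For such $z$, let $\Sigma$ be the sum of all alternating products of $D_1,\dots,D_m$, including the empty product. Let $\Sigma_a$ be the sum of those that begin with $D_a$. From $\Sigma_a=D_a(\Sigma-\Sigma_a)$ we get $\Sigma_a=\Sigma-(I+D_a)^{-1}\Sigma$. By \eqref{eq:sub},
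\[
I=\Sigma-\sum_a\Sigma_a=\big(1-m+\gamma(m\omega-S)\big)\Sigma=\gamma(z-S)\Sigma.
\]
So $(z-S)^{-1}=\gamma\Sigma$. For $i\in\cB_a$ and $j\in\cB_b$, factor out a possible first letter $D_a$ and last letter $D_b$. This yields
\[
((z-S)^{-1})_{ij}=\gamma T_i\Big(\sum_{(a,w,b)\text{ reduced}}w_{ij}\Big)T_j+
\begin{cases}\gamma T_i&\text{if }i=j,\\ \gamma\Gamma_{ij}T_iT_j&\text{if }i\sim j,\end{cases}
\]
where $w$ runs over alternating products of the $D_{a'}$.

Let $\Phi$ be one of the maps $B\mapsto B_{ii}$ or $B\mapsto B\circ U$ occurring in (b) and (c). Let $\cM(z)$ be the corresponding main term, $\gamma T_i$ or $[\gamma U_{ij}\Gamma_{ij}T_iT_j]$. Apply Lemma~\ref{lem:words} with $r=\beta^2$ to words of length at most $\sqrt n$, and \eqref{eq:schur} to longer words. Since $(C_1\beta)^{\sqrt n}\mu\le e^{-cn}$, for $|z|=r_0$ we get
\[
\|\Phi((z-S)^{-1})-\cM(z)\|_{L^r}\le C\sum_{\ell\ge1}3^{-\ell}\min\{1,(C_1\beta)^\ell\mu\}\le Ce^{-\sqrt n}.
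\]
The function $\cM$ is analytic and $O(1/|z|)$ on $|z|\ge z_1$, uniformly in $g$. Hence $\cM(z)=\sum_{q\ge0}\cM_qz^{-q-1}$ with $\|\cM_q\|\le Cz_1^q$. By Cauchy's formula, Markov's inequality, and a union bound, it is overwhelmingly likely that
\begin{equation}\label{eq:moments}
\|\Phi(S^q)-\cM_q\|\le Cr_0^qe^{-\sqrt n}\qquad\text{for all }\Phi\text{ and all }q\le\sqrt n.
\end{equation}

Assume \eqref{eq:moments}. Since $O\preceq(S/z_2)^q$, we have
\[
\|e_i^*O\|^2\le C(z_1/z_2)^q+Cr_0^qe^{-\sqrt n}.
\]
Taking $q=\lfloor c_1\sqrt n\rfloor$ with $c_1$ small proves (a). Next let $G_0=\sum_{q<q_0}S^qz^{-q-1}$. For $z\in J$,
\begin{align*}
\|e_i^*(G-G_0)\|&\le C(z_2/z_3)^{q_0}+Cm^{q_0}\|e_i^*O\|,\\
\|\Phi(G_0)-\cM(z)\|&\le Cr_0^{q_0}e^{-\sqrt n}+C(z_1/z_3)^{q_0}.
\end{align*}
Both are negligible for $q_0=\lfloor c_2\sqrt n\rfloor$ with $c_2$ small enough. Now (b) and (c) follow from \eqref{eq:schur}.
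\end{proof}

\subsection{Resampling one outcome}
We first describe the space in which the slopes live. Let $\cL$ be the complex Hilbert space of real-linear maps $L:\cV\to\C^d$, with $\ip L{L'}=\E\ip{L[\xi]}{L'[\xi]}$. In terms of the columns $v^s$ of $v$, its elements are
\[
L[v]=\sum_{s=1}^R\big(B_sv^s+B'_s\overline{v^s}\big).
\]
Thus $\cL$ is the orthogonal sum of four subspaces: scalar $B_s$, traceless $B_s$, symmetric $B'_s$, and antisymmetric $B'_s$. Call them $\cL_1,\dots,\cL_4$. For $z\in J$ define a self-adjoint operator $\Theta$ on $\cL$ by
\[
\ip L{\Theta L'}=\E\ip{L[\xi]}{D(\xi)L'[\xi]}.
\]
By Gaussian integration by parts, the orthogonal projection of a smooth function onto $\cL$ is its expected derivative. Apply this to $v\mapsto D(v)L[v]$, and use that $\E D=0$ and that $dT$ is odd. For every constant vector $h$ we obtain
\begin{equation}\label{eq:theta}
\E\,dT(\xi)[u]\,\big(h+L[\xi]\big)=(\Theta L)[u].
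\end{equation}

\begin{lem}\label{lem:theta}
The operator $\Theta$ is a scalar on each of $\cL_1,\dots,\cL_4$, and $\E D(\xi)^2=\sigma^2I$ for a scalar $\sigma^2$. As $\tau\to0$, uniformly for $z\in J$ and with $t=t(z)$, the four scalars tend to
\[
\frac1t,\qquad-\frac1{(d^2-1)t},\qquad\frac1{(d+1)t},\qquad-\frac1{(d-1)t},
\]
and $(m-1)\sigma^2$ tends to $\kappa_c^2/t^2$.
\end{lem}
\begin{proof}
The group $U(d)\times U(R)$ acts on $\cL$ by $L\mapsto UL[U^*(\cdot)U']$, and the action commutes with $\Theta$. The four subspaces are inequivalent irreducible representations. Schur's lemma shows that $\Theta$ is scalar on each, and likewise that $\E D^2$ is scalar.

By Lemma~\ref{lem:sub} and bounded convergence, the limits may be computed without smoothing, where $D=\frac{\Pi-pI}{(1-p)t}$. This gives $\sigma^2=\frac p{(1-p)t^2}$. Let $q=\xi^1/|\xi^1|$. Then $\E[\Pi\mid\xi^1]=qq^*+\frac{R-1}{d-1}(I-qq^*)$, and so $\E[D\mid\xi^1]=\frac{d\,qq^*-I}{(d-1)t}$. If $L$ has norm one and depends only on the first column, then
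\[
\ip L{\Theta L}=\frac{d^2\,\E|q^*L[q]|^2-1}{(d-1)t}.
\]
For $|B|=1$ we have $\E|q^*Bq|^2=\frac{1+|\tr B|^2}{d(d+1)}$. Also $\E|q^*B\bar q|^2$ equals $\frac2{d(d+1)}$ for symmetric $B$ and zero for antisymmetric $B$. The four values follow.
\end{proof}

On families $y=(y_i)$ of elements of $\cL$, let $\Theta$ act at each site, and define
\[
(My)_i[u]=\sum_{j\sim i}\Gamma_{ij}\,y_j[\Gamma_{ji}u].
\]
The operator $M$ acts as $M^+$ on $\cL_1\oplus\cL_2$ and as $M^-$ on $\cL_3\oplus\cL_4$. It is therefore self-adjoint and commutes with $\Theta$. The matrices $I+M^\pm$ are entrywise products of Gram matrices, and the absolute row sums of $M^\pm$ equal $m-1$. So both spectra lie in $[-1,m-1]$.

\paragraph{Two random matrices.}
Let $\delta=\sqrt\eta$. We apply one computation to two choices of a random matrix $W$ with $Nd$ rows, each with its own scale $\cE$.
\begin{itemize}
\item[(I)] \emph{Eigenvectors in a window.} Take $F=F^+$, $z\in J$, and $H=S-m\Psi$. Let $f$ equal one on $[z-\delta,z+\delta]$, vanish outside $[z-2\delta,z+2\delta]$, and be linear in between. Let $Q$ be the spectral projector of $H$ on the larger interval. Put
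\[
W=f(H),\qquad\cE^2=\E\tr Q+e^{-2\beta},\qquad X=0,\qquad x=0.
\]
By \eqref{eq:sandwich}, the eigenvectors of $H$ in this window are orthogonal to the target, and they are eigenvectors of $S$ with the same eigenvalues.
\item[(II)] \emph{Response to a source.} Take $F=F^-$, $z\in[m+1,m+2]$, and a deterministic family $X=(X_i)$ in $\cL$ with $\sum|X_i|^2=1$. Put
\[
x=\sum_ie_iX_i[g_i],\qquad W=(z-S)^{-1}x,\qquad\cE=1.
\]
\end{itemize}
In both cases $\E|W|^2\le C\cE^2$. Define
\[
W_i=e_i^*W,\qquad h_i=T_i^{-1}W_i,\qquad y_i[u]=dT(g_i)[u]\,h_i+\gamma T_iX_i[u],\qquad L=\gamma X+My.
\]
In case (I) these definitions apply to each column of $W$, and inner products are summed over the columns.

For random families indexed by sites, put $\ip Y{Y'}_*=\sum_i\E\ip{Y_i}{Y'_i}$. We write $Y_i\approx Y'_i$ if $\|Y-Y'\|_*/\cE$ is negligible. For numbers, $\approx$ means that the difference divided by $\cE^2$ is negligible. All such estimates will be uniform in $z$. Note that $\|h\|_*$, $\|y\|_*$, and $\|L\|_*$ are at most $C\cE$.

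\paragraph{The resampled target.}
Let $u_i=\xi-g_i$ and $g^{(i)}=g+e_iu_i$. This replaces $g_i$ by $\xi$, and it changes each $g_j$ by $\Gamma_{ji}u_i$. The pair $(g,g^{(i)})$ is exchangeable. A superscript $(i)$ on a function of $g$ means evaluation at $g^{(i)}$. Write
\[
V_i=S^{(i)}-S=e_i\Delta_ie_i^*+V_i^\circ,\qquad\Delta_i=F(\xi)-F(g_i),
\]
where $V_i^\circ=\sum_{j\sim i}e_j\big(F(g_j+\Gamma_{ji}u_i)-F(g_j)\big)e_j^*$.

It is overwhelmingly likely that $|\xi|$ and all $|g_j|$ are at most $\beta$, and that $g$ and all the $g^{(i)}$ satisfy Proposition~\ref{prop:local} and have least singular value at least $\sqrt N$. We make all pointwise estimates on this event. Its complement cannot affect a relation $\approx$, because $\cE\ge e^{-\beta}$ and the fixed moments of all our variables are at most $N^C$. On the event, for every matrix $B$,
\begin{equation}\label{eq:V}
\|V_i^\circ\|\le C\beta\mu,\qquad\sum_i\big(|V_iB|^2+|V_i^\circ B|^2\big)\le C\beta^2|B|^2,\qquad\sum_i|x^{(i)}-x|^2\le C\beta^2\cE^2.
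\end{equation}
These follow from the Lipschitz bound on $F$ and the identity $\sum_i|\Gamma_{ji}|^2=m$.

\begin{lem}\label{lem:stable}
In case (I), $\sum_i\E|W^{(i)}-W|^2\le C\beta^2\delta^{-2}\cE^2$.
\end{lem}
\begin{proof}
Let $v'$ and $v$ be eigenvectors of $H^{(i)}$ and $H$, with eigenvalues $\lambda'$ and $\lambda$. Then
\[
\ip{v'}{(W^{(i)}-W)v}=(f(\lambda')-f(\lambda))\ip{v'}v,\qquad\ip{v'}{(H^{(i)}-H)v}=(\lambda'-\lambda)\ip{v'}v.
\]
The first expression vanishes unless one of the eigenvalues lies in the window. Therefore
\[
|W^{(i)}-W|^2\le\delta^{-2}\big(|(H^{(i)}-H)Q|^2+|(H^{(i)}-H)Q^{(i)}|^2\big).
\]
By exchangeability the two terms have the same expectation. Since $g^*Q=0$, we have $(H^{(i)}-H)Q=V_iQ-m\Psi^{(i)}Q$ and
\[
|\Psi^{(i)}Q|\le|(g^{(i)})^*Q|=|u_i^*e_i^*Q|\le2\beta|e_i^*Q|.
\]
Sum over $i$ and use \eqref{eq:V}.
\end{proof}

The next lemma is the central step. It says that $h_i$ responds affinely when $g_i$ is redrawn.

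\begin{lem}\label{lem:cavity}
In both cases, $h_i^{(i)}\approx h_i+L_i[\xi-g_i]$.
\end{lem}
\begin{proof}
We begin by showing that
\begin{equation}\label{eq:first}
W_i^{(i)}-W_i\approx e_i^*G^{(i)}\big(V_iW+x^{(i)}-x\big).
\end{equation}
In case (II) this is an identity if $G^{(i)}$ is replaced by $(z-S^{(i)})^{-1}$. The replacement is harmless by Proposition~\ref{prop:local}(a) and \eqref{eq:V}.

In case (I) we have $O^{(i)}W^{(i)}=W^{(i)}$, so
\[
W_i^{(i)}-W_i=e_i^*O^{(i)}(W^{(i)}-W)-e_i^*(I-O^{(i)})W.
\]
By Lemma~\ref{lem:stable}, the first term has $\|\cdot\|_*$ norm at most $C\eta\beta\delta^{-1}\cE=C\beta\delta\cE$. For the second, let $Sv=\lambda v$ with $|\lambda-z|\le2\delta$. Then $(\lambda-S^{(i)})v=-V_iv$, and inverting on the range of $I-O^{(i)}$ gives
\[
|(I-O^{(i)})v+G^{(i)}V_iv|\le C\delta|V_iv|.
\]
Summing squares over the eigenvectors in $W$ yields $|(I-O^{(i)})W+G^{(i)}V_iW|\le C\delta|V_iW|$. With \eqref{eq:V}, this proves \eqref{eq:first}.

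Next we remove the superscript from $G^{(i)}$. The definition of $T$ gives $I+\gamma T(\xi)\Delta_i=T(\xi)T_i^{-1}$. By Proposition~\ref{prop:local}(b),
\begin{equation}\label{eq:local}
I+G^{(i)}_{ii}\Delta_i=T(\xi)T_i^{-1}+O(\eta).
\end{equation}
Let $\tilde G=(z+\mathrm i\delta-S)^{-1}$. Then $\|e_i^*(\tilde G-G)\|\le C\delta+\eta/\delta\le C\delta$, and the same holds at $g^{(i)}$. The resolvent identity gives
\[
e_i^*\tilde G^{(i)}=(I+\tilde G^{(i)}_{ii}\Delta_i)\,e_i^*\tilde G+e_i^*\tilde G^{(i)}V_i^\circ\tilde G,
\]
and the last term is $O(\beta\mu\delta^{-2})$. Hence $e_i^*G^{(i)}-T(\xi)T_i^{-1}e_i^*G$ has negligible norm. Insert this and \eqref{eq:local} into \eqref{eq:first}, use \eqref{eq:V}, and multiply by $T(\xi)^{-1}$. The result is
\begin{equation}\label{eq:second}
h_i^{(i)}\approx h_i+T_i^{-1}e_i^*G\big(V_i^\circ W+x^{(i)}-x\big).
\end{equation}

Finally we linearize. Put $K_j[u]=dF(g_j)[u]W_j+X_j[u]$. Since $dT=\gamma T\,dF\,T$, we have $y_j=\gamma T_jK_j$. Taylor's formula gives
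\[
V_i^\circ W+x^{(i)}-x\approx e_iX_i[u_i]+\sum_{j\sim i}e_jK_j[\Gamma_{ji}u_i],
\]
because the squared errors add up to at most $C\beta^4\sum_{i\sim j}|\Gamma_{ji}|^4|W_j|^2\le C\beta^4\mu^2|W|^2$. Split $K_j$ into its linear and antilinear parts, so that
\[
K_j[\Gamma_{ji}u]=\overline{\Gamma_{ij}}\,K_j^+[u]+\Gamma_{ij}K_j^-[u].
\]
Expand $u_i$ in a real orthonormal basis $(v_\alpha)$ of $\cV$; the coefficients are at most $2\beta$. The families $(K_j^\pm[v_\alpha])_j$ do not depend on $i$, so Proposition~\ref{prop:local}(c) applies to them. It lets us replace $G_{ij}$ by $\gamma\Gamma_{ij}T_iT_j$ in \eqref{eq:second}, and part (b) lets us replace $G_{ii}$ by $\gamma T_i$. The last term of \eqref{eq:second} becomes
\[
\gamma X_i[u_i]+\sum_{j\sim i}\Gamma_{ij}\,y_j[\Gamma_{ji}u_i]=L_i[u_i].\qedhere
\]
\end{proof}

Call a family $Y=Y(g)$ with values in $\cL$ \emph{stable} if $\|Y\|_*\le C\cE$ and $Y_i^{(i)}\approx Y_i$.

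\begin{cor}\label{cor:rules}
For every stable $Y$,
\begin{align}
\ip Yy_*&\approx\ip Y{\Theta L+\gamma X}_*,\label{eq:R1}\\
\sum_i\E\ip{Y_i[g_i]}{W_i}&\approx\ip Y{(I+\Theta)L}_*.\label{eq:R2}
\end{align}
\end{cor}
\begin{proof}
In the $i$th term on the left, replace $g$ by $g^{(i)}$, which has the same law. This turns $g_i$ into $\xi$. By Cauchy--Schwarz we may then replace $Y_i^{(i)}$ by $Y_i$, and $h_i^{(i)}$ by $(h_i-L_i[g_i])+L_i[\xi]$. Now $Y_i$, $L_i$, and $h_i-L_i[g_i]$ are independent of $\xi$, so we can integrate over $\xi$. For \eqref{eq:R1} use \eqref{eq:theta} and $\E T=I$. For \eqref{eq:R2} use $W_i=T_ih_i$ and the evenness of $T$.
\end{proof}

\subsection{No eigenvalue beyond the prediction}
\begin{prop}\label{prop:upper}
For small $\tau$ and large $n$, $\Pr[\lambda_{R+1}(S^+)\ge\Lambda_*+4\epsilon]\le e^{-\beta}$.
\end{prop}
\begin{proof}
Work in case (I) with $\Lambda_*+3\epsilon\le z\le m+2$. Then $t(z)\ge t(\Lambda_*+3\epsilon)>\kappa$.

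\emph{The slopes vanish.} Let $P_0$ be the orthogonal projector onto the constant families with values in $\cL_1$. It commutes with $M$ and $\Theta$. By Lemma~\ref{lem:theta}, up to an error that vanishes with $\tau$, the eigenvalues of $M\Theta$ on the kernel of $P_0$ are at most
\[
\frac1t\max\Big\{\lambda_2(M^+),\ \frac1{d^2-1},\ \frac{\lambda_1(M^-)}{d+1},\ \frac1{d-1}\Big\}\le\frac{\kappa_n}t.
\]
Here we used $\frac1{d-1}\le\frac1{\sqrt{d-1}}\le\kappa_c$. For small $\tau$ and large $n$ we therefore have
\begin{equation}\label{eq:contract}
M\Theta\preceq(1-c)I+CP_0,\qquad(m-1)\sigma^2\le1-c.
\end{equation}

Each $y_j$ is a bounded Lipschitz function of $g_j$ times $W_j$. Hence
\[
|y_j^{(i)}-y_j|\le C|W_j^{(i)}-W_j|+C\beta|\Gamma_{ji}||W_j|,
\]
and Lemma~\ref{lem:stable} gives $\sum_{i,j}\E|y_j^{(i)}-y_j|^2\le C\beta^2\delta^{-2}\cE^2$. Every row of $M$ and of $P_0$ has $\ell^2$ norm at most $C\mu$, and so does every row of $M^2$ and of $P_0M$. Since $\mu\beta/\delta$ is negligible, the families $ML=M^2y$ and $P_0L=P_0My$ are stable.

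Take $Y=P_0L$ in \eqref{eq:R2}. Then $Y_i[v]=vB$ for a matrix $B$ that does not depend on $i$. The left side is $m\E\ip{gB}W=0$. Since $\Theta$ is positive on $\cL_1$, we conclude that $P_0L\approx0$. Taking $Y=ML$ in \eqref{eq:R1} gives
\[
\|L\|_*^2=\ip{ML}y_*\approx\ip L{M\Theta L}_*\le(1-c)\|L\|_*^2+C\|P_0L\|_*^2.
\]
Thus $L\approx0$, and Lemma~\ref{lem:cavity} becomes $h_i^{(i)}\approx h_i$.

\emph{The window is nearly empty.} We have $T_i^{-1}=\gamma(\omega-F(g_i))$. Together with \eqref{eq:sub}, this gives the exact identities
\[
\sum_i\ip{h_i}{T_ih_i}=(m-1)|W|^2+\gamma\ip W{(z-S)W},\qquad\sum_i\ip{h_i}{T_i^2h_i}=m|W|^2.
\]
The term containing $z-S$ is $O(\delta|W|^2)$. Take expectations, resample the $i$th term, use $h_i^{(i)}\approx h_i$, and integrate over $\xi$. We obtain
\[
\|h\|_*^2\approx(m-1)\E|W|^2,\qquad(1+\sigma^2)\|h\|_*^2\approx m\E|W|^2.
\]
So $(1-(m-1)\sigma^2)\E|W|^2\approx0$, and \eqref{eq:contract} gives $\E|W|^2\approx0$.

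\emph{Iteration.} Let $\cN(z)$ be the supremum, over $z'\ge z$, of the expected number of eigenvalues of $H$ in $[z'-\delta,z'+\delta]$. In case (I), $|W|^2$ is at least the number of eigenvalues within $\delta$ of $z$, while $\E\tr Q\le2\cN(z-\delta)$. There are no eigenvalues above $m$. For large $n$ we have thus shown
\[
\cN(z)\le\tfrac12\cN(z-\delta)+e^{-2\beta}\qquad(z\ge\Lambda_*+3\epsilon).
\]
Iterate this $\lfloor\epsilon/\delta\rfloor$ times, starting from $\cN\le2^n$. Since $1/\delta$ grows much faster than $\beta$, we get $\cN(\Lambda_*+4\epsilon)\le3e^{-2\beta}$. Finally $\lambda_{R+1}(S^+)=\|H\|$, and $O(1/\delta)$ windows cover $[\Lambda_*+4\epsilon,m]$. Markov's inequality finishes the proof.
\end{proof}

\subsection{The prediction is attained}
\begin{lem}\label{lem:bulk}
For small $\tau$, it is overwhelmingly likely that $\lambda_{R+1}(S^-)\ge\Lambda_c-\epsilon$.
\end{lem}
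\begin{proof}
Write $\gamma=\sum_q\gamma_qz^{-q-1}$. Without smoothing, $|d\gamma/d\omega|\ge\omega^{-2}$ for real $\omega>1$, while $\omega_0'(z)\to\infty$ as $z\downarrow\Lambda_c$. The unsmoothed series is therefore singular at $\Lambda_c$, and it has a coefficient with $q\ge1$ and $|\gamma_q|>(\Lambda_c-\epsilon)^q$. Fix this $q$. By Lemma~\ref{lem:sub} the inequality persists for small $\tau$.

Apply \eqref{eq:moments} with $\Phi(B)=B_{ii}$ and average over $i\in\cB_1$. The main terms are bounded and i.i.d.\ with mean $\gamma_qI$. By Hoeffding's inequality, it is overwhelmingly likely that $2^{-n}\tr S^q=\gamma_q+o(1)$. On the other hand, $0\le2^{-n}\tr S^q\le\lambda_{R+1}(S)^q+2^{-n}Rm^q$.
\end{proof}

\begin{lem}\label{lem:spike}
Suppose $\kappa>\kappa_c$. For small $\epsilon$, then small $\tau$, and large $n$, $\Pr[\lambda_{R+1}(S^-)<\Lambda_*-2\epsilon]\le e^{-\beta}$.
\end{lem}
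\begin{proof}
The hypotheses give $\kappa<m-1$, so $\Lambda_c<\Lambda_*<m$. Take $\epsilon$ with $\Lambda_c+5\epsilon<\Lambda_*<m-2\epsilon$, and let $J_*=(\Lambda_*-\epsilon,\Lambda_*+\epsilon)$. We first show that $S=S^-$ has an eigenvalue in $J_*$ with probability bounded away from zero. It is enough to show that every subsequence has a further subsequence with this property.

We may thus assume that the same term attains the maximum in $\kappa_n$ for all $n$. If it is $\lambda_2(M^+)$, let $X$ be a corresponding unit eigenvector tensored with a fixed unit element $X_0\in\cL_1$. Otherwise use a top eigenvector of $M^-$ and $X_0\in\cL_3$. Then $MX=s_nX$ with $s_n\to s\in\{\kappa,(d+1)\kappa\}$, and $\Theta X=\vartheta X$. The function $\vartheta(z)=\E\ip{X_0[\xi]}{D(\xi)X_0[\xi]}$ is analytic for $|z|>z_1$. By Lemma~\ref{lem:theta}, $s\vartheta(z)\to\kappa/t(z)$ on $J$ as $\tau\to0$. So for small $\tau$ the function $1-s\vartheta$ has a zero in $J_*$.

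Use case (II), and apply Corollary~\ref{cor:rules} to the deterministic family $Y=X$. This gives
\[
\ip XL_*=\gamma+s_n\ip Xy_*\approx\gamma(1+s_n)+s_n\vartheta\ip XL_*,\qquad\E\ip xW\approx(1+\vartheta)\ip XL_*.
\]
Let $\pi_n$ be the expected spectral measure of $S$ in the vector $x$. These measures on $[0,m]$ have bounded mass, so we may assume that they converge weakly to some $\pi$. For $z\in[m+1,m+2]$ we have shown
\[
(1-s\vartheta)\int\frac{d\pi(\lambda)}{z-\lambda}=(1+s)\,\gamma\,(1+\vartheta).
\]
By analytic continuation, this holds for all $|z|>z_1$ outside the support of $\pi$. At a zero of $1-s\vartheta$ in $J_*$ the right side is positive. That zero therefore lies in the support, and $\liminf\pi_n(J_*)\ge\pi(J_*)>0$. Since $\E|x|^4\le C$, Cauchy--Schwarz shows that $S$ has an eigenvalue in $J_*$ with probability bounded away from zero.

This eigenvalue is not among the top $R$. Indeed,
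\[
g^*(m-S)g=\sum_i(1-\chi(g_i))\,g_i^*g_i.
\]
For small $\tau$, the law of large numbers in each basis shows that this matrix has trace at most $\epsilon N$ with probability tending to one. Also $g^*g\succeq NI$ with probability tending to one, and then $\lambda_R(S)\ge m-\epsilon$. It follows that
\begin{equation}\label{eq:const}
\liminf_n\Pr[\lambda_{R+1}(S)>\Lambda_*-\epsilon]>0.
\end{equation}

It remains to prove concentration. The function $\varphi(g)=\max\{\lambda_{R+1}(S),z_3\}$ is $C$-Lipschitz. Where it is differentiable, its derivative in a direction $\dot g$ is either zero or $\ip v{dS[\dot g]v}$ for a unit vector $v$ in the range of $O$. Under Proposition~\ref{prop:local}(a), this is at most $C\sum_i|\dot g_i||e_i^*v|^2\le C\eta|\dot g|$ in absolute value. By (G1),
\[
\|\varphi-\E\varphi\|_{L^\beta}\le C\sqrt\beta\,(\eta+e^{-c\beta})=o(1).
\]
Thus $|\varphi-\E\varphi|\le\epsilon/2$ except with probability $e^{-\beta}$. By \eqref{eq:const}, $\E\varphi\ge\Lambda_*-3\epsilon/2$. The claim follows because $\Lambda_*-2\epsilon>z_3$.
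\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
By \eqref{eq:sandwich}, $\lambda_{R+1}(mA)$ lies between $\lambda_{R+1}(S^-)$ and $\lambda_{R+1}(S^+)$. Proposition~\ref{prop:upper} gives the upper bound. The lower bound is Lemma~\ref{lem:bulk} if $\kappa=\kappa_c$, and Lemma~\ref{lem:spike} otherwise.
\end{proof}

\section{Exponentially small robustness with one fixed qubit}
Here $m=d=2$ and $R=1$, so there are exactly as many constraints as dimensions. This lets us use a determinant.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $g$ uniform on the unit sphere of $\C^{2N}$. For two axes we can choose the phases of the basis vectors so that $\Gamma$ is real. For $i\in\cB_1$ and $j\in\cB_2$ put
\[
K^0_{ji}=\Gamma_{ji}\det(g_j,g_i),\qquad K_{ji}=\frac{K^0_{ji}}{|g_j||g_i|}.
\]
Then $K=V_2^*V_1$, where $V_1$ and $V_2$ are isometries onto the range of $P_1$ and the kernel of $P_2$. Each of their columns is determined by one normalized block $g_l/|g_l|$. The target corresponds to a null vector of $K$. Let $\sigma$ be the second smallest singular value of $K$. Some unit vector orthogonal to the target passes $P_1$ surely and fails $P_2$ with probability $\sigma^2$. Hence $\nu\le\sigma^2/2$.

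We have $g_j=\sum_i\Gamma_{ji}g_i$ and $g_i=\sum_j\Gamma_{ji}g_j$, so all row and column sums of $K^0$ vanish. Its cofactors therefore all equal one holomorphic polynomial $f(g)$. Let $\Phi$ be the logarithm of the product of the largest $N-1$ singular values of $K$. Where $\sigma>0$ and no block vanishes,
\[
\Phi=\log\|\adj K\|=\log|f(g)|+\log|g|^2-\sum_l\log|g_l|,
\]
with the sum over all $2N$ sites. The first term is harmonic there, and $\Delta\log|x|=(q-2)/|x|^2$ on $\mathbb R^q$. Since $\Phi$ is homogeneous of degree zero, its Laplacian on the unit sphere agrees with the Euclidean one. Using $\sum_l|g_l|^{-2}\ge2N^2$, we get
\begin{equation}\label{eq:lap}
-\Delta\Phi=2\sum_l|g_l|^{-2}-(8N-4)\ge4(N-1)^2.
\end{equation}

In a direction $\dot g$, the derivative of $K$ has operator norm at most $2\max_l|\dot g_l|/|g_l|$ and trace norm at most $\sum_l|\dot g_l|/|g_l|$. The Weyl and Mirsky inequalities for singular values give
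\[
|\nabla\sigma|^2\le4\max_l|g_l|^{-2},\qquad|\nabla\Phi|^2\le2\sigma^{-2}\sum_l|g_l|^{-2}.
\]
Each $|g_l|^2$ has law $\mathrm{Beta}(2,2N-2)$. Hence $\E|g_l|^{-2}\le2N$ and $\Pr[|g_l|^2\le x]\le2N^2x^2$. It follows that $\E\sum_l|g_l|^{-2}\le4N^2$ and $\E\max_l|g_l|^{-2}\le4N^{3/2}$.

For $r>0$, let $\varphi$ vanish on $[0,r]$, equal one on $[2r,\infty)$, and be linear in between. By \eqref{eq:lap}, integration by parts on the sphere, and Cauchy--Schwarz,
\[
4(N-1)^2\Pr[\sigma\ge2r]\le\E\big[-\varphi(\sigma)\Delta\Phi\big]=\E\big[\varphi'(\sigma)\,\nabla\sigma\cdot\nabla\Phi\big]\le Cr^{-2}N^{7/4}.
\]
To justify the integration by parts, insert a second cutoff that vanishes where $\min_l|g_l|\le x$ and equals one where $\min_l|g_l|\ge2x$. The extra integrand is $O(x^{-2})$ on a set of measure $O(x^4)$, so its contribution vanishes as $x\to0$. Taking $r^2=s/2$ completes the proof.
\end{proof}

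\appendix
\section{Product bases along fixed axes}\label{sec:axes}

\begin{proof}[Proof of Corollary~\ref{cor:axes}]
Let $r=n-k$ and $K_{ab}=\vec n_a\cdot\vec n_b$, so that $\|K\|=\|\sum_a\vec n_a\vec n_a^{\,T}\|<m$. Label each basis by $\{\pm1\}^r$. For $i\in\cB_a$ and $j\in\cB_b$,
\[
|\Gamma_{ij}|^2=\prod_{l=1}^r\frac{1+i_lj_lK_{ab}}2,
\]
which is exponentially small when $a\ne b$. In the Walsh basis, $I+M^+$ is the direct sum over $I_0\subseteq[r]$ of the $m\times m$ matrices $[K_{ab}^{|I_0|}]$. The empty set contributes the eigenvalues $m$ and $0$. Entrywise multiplication by the correlation matrix $K$ does not increase the operator norm, so the singletons dominate the other blocks. Thus $\lambda_2(M^+)=\|K\|-1$, and Theorem~\ref{thm:general} applies.

It remains to check that the term with $M^-$ does not affect the limit. The matrix $I+M^-$ is the Gram matrix of the vectors $\ket i\otimes\ket i$. Its norm is therefore $\|\sum_aQ_a^{\otimes r}\|$, where $Q_a$ projects onto the two-qubit states with equal spins along $\vec n_a$. Identify the symmetric subspace of two qubits with the spin-one space $\C^3$. Then $Q_a=I-\vec n_a\vec n_a^{\,T}$.

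A product of orthogonal projectors in finite dimension has norm less than one unless their ranges share a nonzero vector. For the $Q_a$, this happens only if the axes involved are coplanar. Let $m_0$ be the largest number of coplanar axes. Expanding a fixed $q$th power gives
\[
\limsup_{r\to\infty}\Big\|\sum_aQ_a^{\otimes r}\Big\|^q\le2^mm_0^q.
\]
Letting $q\to\infty$ shows that $\limsup\lambda_1(M^-)\le m_0-1$. If $m_0\le3$, then $\frac{m_0-1}{d+1}\le\frac1{\sqrt{d-1}}\le\kappa_c$. If $m_0\ge4$, the coplanar axes give $\|K\|\ge m_0/2$, and so $\frac{m_0-1}{d+1}\le\frac{m_0}2-1\le\|K\|-1$. Hence $\kappa_n\to\max\{\kappa_c,\|K\|-1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Apply Corollary~\ref{cor:axes} with $m=2$ and $R=1$. Then $\kappa=\max\{1/\sqrt{d-1},\cos\theta\}$, and \eqref{eq:formula} equals $\frac12-\frac{(d-1)\kappa+1/\kappa}{2d}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growing}]
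The range of $P_a$ is spanned by the vectors $(\ket i\!\bra i\otimes I)\ket\psi$. When $k$ increases by one, each new spanning vector is a sum of two old ones. So $P_a$ decreases, and the robustness cannot decrease. Apply Theorem~\ref{thm:two} with a large fixed $k$, and note that $\nu(k,\theta)\to\frac{1-\cos\theta}2$ as $k\to\infty$.
\end{proof}

\end{document}
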